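# Attainable Convergence Rates for Gramian-Scheduled Bearing Formation Control of Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a scheduled position gain can decouple the convergence rate of a leader-follower formation of double integrators from the level $\mu$ of bearing persistence of excitation (PE). We consider laws with a constant scalar velocity gain and a frame-invariant position gain that depends on the current bearing Gramian and one low-pass filtered copy of it. This class contains fixed gains and the Riccati gain of Bouazza, Tang, Berkane and Hamel. Rates are local, and worst-case over all formations with a given PE window and level. We prove that a bounded, positive, nondecreasing rate profile $r(\mu)$ can be guaranteed by such a law if and only if $\int_0 r(\mu)\,d\mu/\mu<\infty$. Thus a rate independent of $\mu$ is impossible in this class, while a regularized Riccati gain guarantees order $1/\log^2(1/\mu)$ without knowing $\mu$. The unregularized second-order law is unstable on some quasi-static PE formation for every choice of its parameters. Even when tuned to a known small $\mu$, it guarantees only $O(\mu)$.

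## I. Introduction

Bearing-based formation control steers a group of agents using the directions to their neighbors. Constant bearings determine a formation at most up to translation and scale [2]. Tang *et al.* [3] showed that persistently exciting desired bearings also fix the scale, and obtained exponential stability of leader-follower formations with fixed gains.

Fixed gains converge slowly under weak excitation. Chitour, Mason and Prandi [4] determined the order of the worst-case rate of PE gradient flows, which is linear in the excitation level. Chitour and Sigalotti [5] proved that constant feedback cannot make a weakly excited planar system arbitrarily fast. Neither result covers gains that adapt to the observed excitation.

Bouazza *et al.* [1] proposed such a gain, namely the inverse of a filtered bearing Gramian. For single integrators, it gives a rate independent of the PE constants. For double integrators, they combine it with a constant velocity gain. They state exponential stability for arbitrary positive parameters [1, Theorem 2], and describe the rate as again set by design. This raises the question of what their second-order structure can achieve with the best possible function of the filtered Gramian.

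We answer this question for frame-invariant gains. Let $\lambda$ be the filter rate and $k$ the velocity gain. Let $\rho(\delta,\mu)$ be the local rate guaranteed over all formations with PE window $\delta$ and level $\mu$, with no common bound imposed on their speeds.

1. Every law in the class satisfies $\int_0^{1/2}\rho(\delta,\mu)\,d\mu/\mu\le 20\lambda+31k$ (Theorem 1).
2. Finiteness of this integral is the only obstruction for bounded nondecreasing profiles. A regularized Riccati gain attains each such profile on all leader-follower graphs (Theorem 2, Corollary 1).
3. If $\mu$ is known and $\delta$, $\lambda$ and $k\ge12\lambda$ are fixed, the optimal rate is $\Theta(1/\log(1/\mu))$ (Corollary 2).
4. Theorem 2 of [1] fails as stated, for every choice of parameters (Proposition 1). For small $\mu$, no tuning of that law guarantees more than $C\mu$ (Theorem 3). The single-integrator result of [1] is not affected.

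Several tools come from earlier work. Weak limits of PE signals are used in [5], and the trace expansion in Lemma 2 goes back to Lyapunov [6]. Regularizing the information matrix is standard in recursive least squares [7]. Our storage function is a weighted version of the one used for high-order tuners [8].

Sections II and III fix the notation and the problem. Section IV proves the integral constraint, and Section V gives the matching design. Section VI treats the law of [1], and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. For a unit vector $y\in\mathbb R^3$, let $\pi_y=I-yy^\top$. These projections lie in the convex set
$$\mathcal D=\{Q=Q^\top:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=2\}.$$
The *multipliers* of a periodic linear system are the eigenvalues of its transition matrix over one period. Throughout, $\varepsilon=10^{-4}$. No constant has been optimized.

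### B. Graphs and bearing persistence of excitation

Agent 1 is the leader. Each follower $i\ge2$ senses a nonempty set $\mathcal N_i\subseteq\{1,\dots,i-1\}$ of $m_i$ neighbors. The graph is a *star* if $\mathcal N_i=\{1\}$ for all followers. For positions $p_i\in\mathbb R^3$, set
$$p_{ij}=p_j-p_i,\qquad y_{ij}=\frac{p_{ij}}{\|p_{ij}\|},\qquad Q_i=\frac1{m_i}\sum_{j\in\mathcal N_i}\pi_{y_{ij}}\in\mathcal D .$$
The superscript $\star$ marks desired quantities. Each desired formation is $C^2$, has bounded velocities and accelerations, and has edge lengths bounded away from zero. These bounds may depend on the formation.

**Definition 1.** Let $\delta>0$ and $0<\mu<1/2$. A desired formation is *$(\delta,\mu)$-PE* if $\frac1\delta\int_t^{t+\delta}Q_i^\star\succeq\mu I$ for all $t\ge0$ and all followers $i$. It is *bearing-PE* if this holds for some $(\delta,\mu)$.

## III. Problem Description

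The agents obey $\ddot p_i=u_i$, and the leader follows its desired trajectory. Put $e_i=p_i-p_i^\star$ and $\tilde v_{ij}=\dot e_j-\dot e_i$.

**Definition 2.** A *scheduled law* is
$$
\begin{aligned}
u_i&=u_i^\star-\frac1{m_i}F(P_i,Q_i)\sum_{j\in\mathcal N_i}\pi_{y_{ij}}p_{ij}^\star+\frac k{m_i}\sum_{j\in\mathcal N_i}\tilde v_{ij},\\
\dot P_i&=\lambda(Q_i-P_i),\qquad P_i(0)=P_0\succ0,
\end{aligned}\tag{1}
$$
where $\lambda,k>0$. The gain $F:\{P\succ0\}\times\mathcal D\to\mathbb R^{3\times3}$ is locally Lipschitz and frame-invariant:
$$F(RPR^\top,RQR^\top)=RF(P,Q)R^\top\quad\text{for all }R\in\mathrm{SO}(3).$$

**Remark 1.** Up to the normalization by $m_i$, the choice $F=k_pI$ is the law of [3]. The choice $F=\lambda P^{-1}$ is the second-order law of [1], whose gain is $M_i=\lambda P_i^{-1}/m_i$. In general, $F$ need not be bounded, symmetric or positive.

Since $\pi_{y_{ij}}p_{ij}=0$, the closed loop is
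$$\ddot e_i=-\frac1{m_i}\sum_{j\in\mathcal N_i}\Big[F(P_i,Q_i)\pi_{y_{ij}}(e_i-e_j)+k(\dot e_i-\dot e_j)\Big].\tag{2}$$
Let $x$ collect the pairs $(e_i,\dot e_i)$, $i\ge2$. The *linearization* is (2) with the desired bearings in place of the measured ones, also in the filter. Lemma 3 in the Appendix transfers stability and instability from the linearization to (2).

**Definition 3.** A law *has rate* $\rho>0$ on a formation if, for some $c$ and all sufficiently small $x(0)$, the solution exists for all $t\ge0$ and
$$\|x(t)\|\le c\,e^{-\rho(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0\ge0 .$$
The *guaranteed rate* $\rho(\delta,\mu)$ is the supremum of the rates that the law has on every $(\delta,\mu)$-PE formation, on every graph. It is zero if there is no such rate.

The constant $c$ and the admissible initial errors may depend on the formation. The function $\rho(\delta,\cdot)$ is nondecreasing, and the problem is to find how large it can be.

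## IV. An Integral Constraint on the Guaranteed Rate

To converge at rate $\rho$ under a steady excitation level $\mu$, the gain must be at least of order $k\rho/\mu$. A short burst of excitation sweeps the filter through many levels, and the follower receives the integral of the corresponding gains as a velocity impulse. The damping can absorb only an impulse of order $k$. The next two lemmas make this precise, using one leader and one follower.

Let $y(\vartheta)=(\cos\vartheta,\sin\vartheta,0)^\top$.

**Lemma 1.** Let $\vartheta,d$ be bounded measurable $T$-periodic functions with $\mu<\inf d\le\sup d<1-\mu$. Put
$$\Pi_0=\pi_{y(\vartheta)},\qquad \Pi_1=\pi_{y(\vartheta+\pi/2)},\qquad \bar Q=d\,\Pi_1+(1-d)\Pi_0,$$
and let $\bar P$ be the periodic solution of $\dot{\bar P}=\lambda(\bar Q-\bar P)$. If $\rho(\delta,\mu)>0$, then all multipliers of
$$\ddot e+k\dot e+\big[dF(\bar P,\Pi_1)\Pi_1+(1-d)F(\bar P,\Pi_0)\Pi_0\big]e=0\tag{3}$$
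have modulus at most $e^{-\rho(\delta,\mu)T}$.

*Proof.* Choose $T$-periodic functions $d_N$ with values in $\{0,1\}$ that converge weak-$*$ to $d$. Choose smooth $T$-periodic $\vartheta_N$ with $\vartheta_N-\vartheta-\frac\pi2d_N\to0$ in $L^1(0,T)$. Consider a static leader and $p_{21}^\star=y(\vartheta_N)$.

The matrices $Q_N=\pi_{y(\vartheta_N)}$ converge weak-$*$ to $\bar Q$. Their window averages and their periodic filter outputs $P_N$ are equi-Lipschitz and converge pointwise, hence uniformly. The eigenvalues of $\bar Q$ are $d$, $1-d$ and $1$, so the formation is $(\delta,\mu)$-PE for large $N$. By Lemma 3(ii), the multipliers of
$$\ddot e+k\dot e+F(P_N,Q_N)Q_Ne=0$$
satisfy the claimed bound.

The coefficient of $e$ is uniformly bounded. It differs from $d_NF(\bar P,\Pi_1)\Pi_1+(1-d_N)F(\bar P,\Pi_0)\Pi_0$ by $o(1)$ in $L^1(0,T)$, so it converges weak-$*$ to the coefficient in (3). By the Arzelà–Ascoli theorem and the integral form of the equation, the transition matrices converge, and so do the multipliers. ∎

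Define $s(t)=(1-e^{-kt})/k$. This function is increasing, and
$$\tfrac12\min\{t,1/k\}\le s(t)\le t.$$

**Lemma 2.** Let $a\ge0$ be bounded, measurable and $T$-periodic, and let $L=\int_0^Ta$. Suppose that $Ls(T)=5$ and that $\int_h^Ta\le\varepsilon L$ for some $0<h\le\varepsilon s(T)$. Then
$$\ddot\xi+k\dot\xi+a(t)\xi=0\tag{4}$$
has a multiplier of modulus greater than one.

*Proof.* For $a=0$, the transition matrix is $\begin{pmatrix}1&s(t)\\0&e^{-kt}\end{pmatrix}$. Iterating the variation of constants formula, the transition matrix $\Phi$ of (4) over one period satisfies
$$\operatorname{tr}\Phi=1+e^{-kT}+\sum_{n\ge1}(-1)^nI_n,$$
$$I_n=\int_{0<t_1<\dots<t_n<T}s(T-t_n+t_1)\prod_{j=2}^ns(t_j-t_{j-1})\prod_{j=1}^na(t_j)\,dt_j .$$
Here $I_1=Ls(T)=5$. Separating $t_2\le h$ from $t_2>h$ gives
$$J:=\int_{t_1<t_2}a(t_1)a(t_2)s(t_2-t_1)\le\tfrac12L^2h+\varepsilon L^2s(T)\le\tfrac32\varepsilon L^2s(T).$$
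For $n\ge2$, bound all the other factors $s$ by $s(T)$ and drop the constraint $t_2<t_3$. This gives $I_n\le s(T)J\,5^{n-2}/(n-2)!$. Hence $\sum_{n\ge2}I_n\le37.5\,e^5\varepsilon<1$, and $\operatorname{tr}\Phi<-2$. ∎

**Theorem 1.** For every scheduled law and every $\delta>0$,
$$\int_0^{1/2}\rho(\delta,\mu)\,\frac{d\mu}{\mu}\le20\lambda+31k .\tag{5}$$
In particular, $\rho(\delta,\mu)=o(1/\log(1/\mu))$ as $\mu\to0$.

*Proof.* Write $\rho(\mu)=\rho(\delta,\mu)$. It suffices to bound the integral over $[\mu_0,1/2)$ for each $\mu_0$ with $\rho(\mu_0)>0$.

*1) Scalar reduction.* Take $\vartheta=0$ in Lemma 1 and let $D(\ell)=\operatorname{diag}(\ell,1-\ell,1)$. Then $\Pi_0=D(0)$, $\Pi_1=D(1)$ and $\bar P=D(\ell)$, where
$$\dot\ell=\lambda(d-\ell).$$
For diagonal arguments, $F$ commutes with the half-turns about the coordinate axes and is therefore diagonal. The first coordinate of (3) is thus (4) with
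$$a=d\,f(\ell),\qquad f(\ell):=F\big(D(\ell),D(1)\big)_{11}.$$

*2) Steady excitation.* Let $\mu_0\le\mu<\ell<1/2$ and $d\equiv\ell$. By Lemma 1, both roots of $z^2+kz+\ell f(\ell)$ have real part at most $-\rho(\mu)$. Hence $\rho(\mu)\le k/2$. The polynomial is also nonnegative at $-\rho(\mu)$, so
$$\ell f(\ell)\ge\rho(\mu)\big(k-\rho(\mu)\big)\ge k\rho(\mu)/2 .$$
Letting $\ell\downarrow\mu$, we obtain
$$0<\rho(\mu)\le\min\Big\{\frac k2,\ \frac{2\mu f(\mu)}k\Big\},\qquad \mu_0\le\mu<\tfrac12 .\tag{6}$$

*3) Bursts.* Suppose that
$$\frac{2\mu_0}\varepsilon\le\ell_0<\ell_1\le\frac\varepsilon8,\qquad \ell_1-\ell_0\le\frac{\varepsilon\lambda}{8k}.\tag{7}$$
Put $\nu=\varepsilon\ell_0/(1+\varepsilon)$, so that $\nu>\mu_0$. Starting from $\ell=\ell_0$, apply $d=1/2$ until $\ell=\ell_1$, at time $h$. Then apply $d=\nu$ until $\ell=\ell_0$, at time $T$, and repeat.

By (6), $f>0$ on $[\ell_0,\ell_1]$. Changing variables from $t$ to $\ell$ gives
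$$\int_0^ha=\frac1\lambda\int_{\ell_0}^{\ell_1}\frac{f(\ell)\,d\ell}{1-2\ell},\qquad
\int_h^Ta=\frac1\lambda\int_{\ell_0}^{\ell_1}\frac{\nu f(\ell)\,d\ell}{\ell-\nu}\le\frac\varepsilon\lambda\int_{\ell_0}^{\ell_1}f .$$
It follows that $\int_h^Ta\le\varepsilon L$. Using also $\dot\ell\ge-\lambda\ell$, we have
$$L\ge\frac1\lambda\int_{\ell_0}^{\ell_1}f,\qquad T\ge\frac1\lambda\log\frac{\ell_1}{\ell_0}\ge\frac{\ell_1-\ell_0}{\lambda\ell_1}.\tag{8}$$
By (7) and (8),
$$h\le\frac{4(\ell_1-\ell_0)}\lambda\le\frac\varepsilon2\min\{T,1/k\}\le\varepsilon s(T).$$

Lemmas 1 and 2 therefore exclude $Ls(T)=5$. The same holds for every smaller $\ell_1>\ell_0$. Since $Ls(T)$ is continuous in $\ell_1$ and tends to zero as $\ell_1\downarrow\ell_0$, we must have $Ls(T)<5$. Thus
$$L\min\{T,1/k\}<10.\tag{9}$$
Now combine (6), (8) and (9). If $T\le1/k$, the integral of $\rho(\mu)/\mu$ over $[\ell_0,\ell_1]$ is at most $k\lambda T/2\le\lambda/2$. If $T>1/k$, it is at most $2\lambda L/k\le20\lambda$.

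*4) Summation.* The interval $[2\mu_0/\varepsilon,\varepsilon/8]$, if it has positive length, splits into at most $1+k/\lambda$ intervals satisfying (7). Together they contribute at most $20(\lambda+k)$. The rest of $[\mu_0,1/2)$ has $d\mu/\mu$-measure at most $\log(8/\varepsilon^2)<22$, so it contributes at most $11k$. This proves (5).

Finally, monotonicity gives $\frac12\rho(\mu)\log(1/\mu)\le\int_\mu^{\sqrt\mu}\rho(u)\,du/u$ for small $\mu$, and the right side tends to zero. ∎

**Remark 2.** The constant velocity gain is essential. Take $F=k\lambda P^{-1}$ and add $\frac{\lambda}{m_i}P_i^{-1}\sum_j\pi_{y_{ij}}\tilde v_{ij}$ to (1). In each diagonal block of the linearization, $w=\dot e+ke$ then satisfies $\frac d{dt}(Pw)=-\lambda Pw$. By the argument of Lemma 3(i), this law has every rate below $\min\{\lambda,k\}$ on every bearing-PE formation. It combines the first-order identity of [1] with regressor-weighted damping as in [9], and its velocity gain has no PE-independent bound. Observer-based laws such as [10] also lie outside Definition 2.

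## V. Regularized Riccati Gain Design

The impulse in the preceding proof is the integral of the gain over excitation levels. We now regularize the Riccati gain so that this integral converges, and use its primitive as a weight in the storage function.

**Theorem 2.** Let $\sigma:(0,\infty)\to(0,\infty)$ be $C^1$, with $\sigma$ nondecreasing and $\sigma(\ell)/\ell$ nonincreasing. Suppose that, for some $\bar\ell\in(0,1]$,
$$\int_0^{\bar\ell}\frac{d\ell}{\ell+\sigma(\ell)}\le\frac18,\qquad k\ge\frac{12\lambda}{\bar\ell}.\tag{10}$$
Consider (1) with $P_0=\frac23I$ and
$$F=k\lambda\big(P+\sigma(\ell)I\big)^{-1},\tag{11}$$
where $\ell$ is the smallest eigenvalue of $P$. Then, for all $\delta$ and $\mu$,
$$\rho(\delta,\mu)\ge\frac\lambda2\,g(\beta\mu),\qquad g(\ell):=\frac{\ell}{\ell+\sigma(\ell)},\quad\beta:=\frac{\lambda\delta}{e^{\lambda\delta}-1}.\tag{12}$$
On a $(\delta,\mu)$-PE star formation, every collision-free solution converges at every exponential rate below this bound, whatever its initial error.

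*Proof.* Rescaling time, assume $\lambda=1$. We first study
$$\ddot e+k\dot e+k(P+\sigma I)^{-1}Qe=0,\qquad\dot P=Q-P,\tag{13}$$
for an arbitrary continuous $Q(t)\in\mathcal D$, where $\sigma$ stands for $\sigma(\ell(t))$.

*1) The filter.* The matrix $P(t)$ is positive definite and lies in $\mathcal D$, and $\ell(t)$ is Lipschitz. At a time where $\ell$ is differentiable, let $n$ be a unit eigenvector for $\ell$ and put $q=n^\top Qn\in[0,1]$. The nonnegative function $n^\top P(\cdot)n-\ell(\cdot)$ vanishes at that time, so $\dot\ell=q-\ell$. Since $0\le\ell\sigma'/\sigma\le1$,
$$\theta:=1+\dot\sigma/\sigma\ge0 .$$
The other two eigenvalues of $P$ are at least $1/2$, because $P\preceq I$ and $\operatorname{tr}P=2$. Hence $(P+\sigma I)^{-1}\preceq nn^\top/(\ell+\sigma)+2I$. Multiplying on both sides by $Q^{1/2}$ gives
$$\|Q^{1/2}(P+\sigma I)^{-1}Q^{1/2}\|\le\kappa:=2+\frac q{\ell+\sigma}.$$
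With $G=I+P/\sigma$, we therefore have
$$\frac Q\sigma\preceq\kappa G,\qquad \frac P\sigma\succeq g(\ell)G,\qquad\dot G=\frac{Q-\theta P}\sigma.\tag{14}$$

*2) The storage function.* Put $\eta=\dot e/k$ and $w=e+\eta$. Then
$$G\dot w=-Qe/\sigma,\qquad G\dot\eta=-kG\eta-Qe/\sigma,$$
and consequently
$$
\begin{aligned}
\tfrac d{dt}\|w\|_G^2&=\tfrac1\sigma\big(\|\eta\|_Q^2-\|e\|_Q^2-\theta\|w\|_P^2\big),\\
\tfrac d{dt}\|\eta\|_G^2&=-2k\|\eta\|_G^2+\tfrac1\sigma\big(\|\eta\|_Q^2-2\eta^\top Qe-\theta\|\eta\|_P^2\big).
\end{aligned}
$$
Define
$$V=\|w\|_G^2+\omega\|\eta\|_G^2,\qquad\omega=1-4\int_0^{\min\{\ell,\bar\ell\}}\frac{du}{u+\sigma(u)}\in[\tfrac12,1].$$
Using (14) and $2|\eta^\top Qe|\le\frac12\|e\|_Q^2+2\|\eta\|_Q^2$, we get, almost everywhere,
$$\dot V\le-\theta g(\ell)V-\frac{\|e\|_Q^2}{2\sigma}+(4\kappa+\dot\omega-k)\|\eta\|_G^2 .$$
Where $\ell<\bar\ell$, the terms in $q$ cancel and $4\kappa+\dot\omega=8+4g(\ell)\le12$. Where $\ell\ge\bar\ell$, the weight $\omega$ is at its minimum, so $\dot\omega=0$ almost everywhere, and $4\kappa\le12/\bar\ell$. By (10),
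$$\dot V\le-\theta g(\ell)V-\frac{\|e\|_Q^2}{2\sigma}.\tag{15}$$

*3) The rate.* Let $Q=Q_i^\star$ for a $(\delta,\mu)$-PE formation. Splitting the past into windows of length $\delta$ gives
$$P(t)\succeq e^{-t}P_0+\delta\mu\sum_{j=1}^{\lfloor t/\delta\rfloor}e^{-j\delta}I.$$
Hence
$$\inf_{t\ge0}\ell(t)>0,\qquad\liminf_{t\to\infty}\ell(t)\ge\beta\mu .\tag{16}$$
In particular, $V$ is uniformly equivalent to $\|e\|^2+\|\dot e\|^2$.

Let $H$ be a primitive of $g\sigma'/\sigma$. Then $\theta g(\ell)=g(\ell)+\frac d{dt}H(\ell)$, and $H(\ell(t))$ is bounded. Thus (15) yields
$$V(t)\le c\exp\Big(-\int_{t_0}^tg(\ell)\Big)V(t_0).$$
Since $g$ is continuous and nondecreasing, (13) is uniformly exponentially stable at every rate below $g(\beta\mu)/2$.

*4) General graphs.* The linearization of (2) is block triangular. Its diagonal blocks are (13), and its off-diagonal blocks are bounded. By variation of constants and induction on $i$, it also has every rate below $g(\beta\mu)/2$. Lemma 3(i) gives (12).

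*5) Stars.* Each follower satisfies (13) exactly, with the measured $Q=\pi_{y_{i1}}$. Since $\sigma\le\sigma(1)$, (15) shows that $\|e\|_Q$ is square integrable. Moreover,
$$\|e\|_Q=\|\pi_{y_{i1}}p_{i1}^\star\|=\|p_{i1}^\star\|\,\|Q-Q_i^\star\|.$$
So $Q-Q_i^\star\in L^2$, and the difference of the two filter outputs tends to zero. Therefore (16) holds for the measured filter, and step 3 applies. ∎

**Example 1.** Take $\sigma(\ell)=4\ell\,(2+\log(1/\ell))^2$ for $\ell\le1$, and $\sigma=16$ for $\ell>1$. Then $\int_0^1d\ell/\sigma=1/8$, so any $k\ge12\lambda$ is admissible, and
$$\rho(\delta,\mu)\ge\frac{\lambda}{2+8\big(2+\log\frac1{\beta\mu}\big)^2}.$$
The design uses neither $\delta$ nor $\mu$. In comparison, (6) limits the fixed gain $F=k_pI$ to $2k_p\mu/k$.

The two theorems together characterize the attainable profiles.

**Corollary 1.** Fix $\delta>0$ and a bounded nondecreasing function $r:(0,1/2)\to(0,\infty)$. There is a scheduled law with $\rho(\delta,\mu)\ge r(\mu)$ for all $\mu$ if and only if
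$$\int_0^{1/2}r(\mu)\,\frac{d\mu}\mu<\infty .$$

*Proof.* Necessity is Theorem 1. For sufficiency, extend $r$ by $r_{\max}=\sup r$ on $[1/2,\infty)$ and set
$$\bar r(\ell)=\int_0^\infty\frac{2\ell\,r(u)}{(\ell+u)^2}\,du=\int_0^\infty\frac{2r(\ell u)}{(1+u)^2}\,du .$$
The first expression shows that $\bar r$ is smooth, that $\bar r(\ell)/\ell$ is nonincreasing, and that
$$\int_0^1\bar r(\ell)\frac{d\ell}\ell=\int_0^\infty\frac{2r(u)\,du}{u(1+u)}<\infty .$$
The second shows that $\bar r$ is nondecreasing and $r\le\bar r\le2r_{\max}$.

Choose $\lambda=8r_{\max}$ and $\sigma(\ell)=\lambda\ell/(4\bar r(\ell/\beta))$. This $\sigma$ has the required monotonicity, and $1/\sigma$ is integrable at zero. So (10) holds for small $\bar\ell$ and large $k$. Since $\sigma(\ell)\ge\ell$, we have $g(\ell)\ge\ell/(2\sigma(\ell))$, and (12) gives $\rho(\delta,\mu)\ge\bar r(\mu)$. ∎

In particular, $1/\log^\alpha(1/\mu)$, with $\alpha\ge0$, is attainable exactly when $\alpha>1$. The borderline order is reached if the gain may depend on $\mu$.

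**Corollary 2.** Fix $\delta$, $\mu$, $\lambda$ and $k\ge12\lambda$. Then
$$\frac{\lambda}{2+32\log\big(1+\frac1{\beta\mu}\big)}\ \le\ \sup_{F,P_0}\rho(\delta,\mu)\ \le\ \frac{20\lambda+31k}{\log\frac1{2\mu}} .$$

*Proof.* The upper bound follows from (5) and monotonicity. For the lower bound, apply Theorem 2 with $\bar\ell=1$ and $\sigma(\ell)=8(\ell+\beta\mu)\log(1+\frac1{\beta\mu})$. ∎

## VI. The Unregularized Riccati Gain

We now take $F=\lambda P^{-1}$, the second-order law of [1]. The formations in Lemma 1 move rapidly, but this gain can be destabilized by arbitrarily small and slow motion.

**Proposition 1.** Let $F=\lambda P^{-1}$. For every $\lambda,k>0$ there is a smooth periodic function $\phi$ with the following property. For all sufficiently small $\alpha>0$, the two-agent formation
$$p_{21}^\star(t)=(1,\ \alpha\phi(t),\ 0)^\top$$
with a static leader is bearing-PE, and $x=0$ is unstable for every $P_0$.

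*Proof.* Choose $T$ with $\lambda Ts(T)=5$, and let $h=\varepsilon s(T)$. For $\alpha\ge0$ and a $T$-periodic $\phi$ with values in $[0,1]$, not almost everywhere constant, put
$$\hat Q=\frac{\psi\psi^\top}{1+\alpha^2\phi^2},\qquad\psi=\begin{pmatrix}\phi\\1-\phi\end{pmatrix},\qquad S=\begin{pmatrix}-\alpha&0\\1&1\end{pmatrix}.$$
The mean of $\hat Q$ and its periodic filter output $\hat P$ are positive definite. Since $\pi_{y_{21}^\star}=\operatorname{blkdiag}(S\hat QS^\top,1)$, the PE condition holds for $\alpha>0$. Multiplying the first two error coordinates by $S^\top$ turns the periodic linearization into
$$\ddot z+k\dot z+\lambda\hat P^{-1}\hat Qz=0.\tag{17}$$

Equation (17) also makes sense for $\alpha=0$. Take $\alpha=0$ and let $\phi$ be the periodic indicator of $[0,h)$. Then $\hat Q=\operatorname{diag}(\phi,1-\phi)$. With $\ell=\hat P_{11}$, the first coordinate of (17) is (4) with
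$$a=\lambda\phi/\ell=\lambda+\dot\ell/\ell.$$
Thus $L=\lambda T$ and $a=0$ on $(h,T)$. Lemma 2 gives a multiplier outside the unit circle.

The transition matrix of (17) is continuous in $(\phi,\alpha)\in L^1\times\mathbb R$ at this point. So such a multiplier persists for some smooth $\phi$ and all small $\alpha$. Lemma 3(ii) completes the proof. ∎

The instability is local and involves no collision, so Theorem 2 of [1] does not hold as stated. Its proof introduces inequalities on the parameters that are absent from the statement, and one of them involves the PE constants. The next result limits what any such tuning can achieve.

**Theorem 3.** There are absolute constants $C,\mu_*>0$ such that the law with $F=\lambda P^{-1}$ satisfies $\rho(\delta,\mu)\le C\mu$ for all $\lambda,k,\delta>0$, all $P_0$ and all $\mu\le\mu_*$.

*Proof.* *1) An excitation whose mean stiffness has negative determinant.* For $z>0$, let
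$$\hat P=\begin{pmatrix}z+b^2&b\\b&1\end{pmatrix},\qquad\hat Q=\hat P+\dot{\hat P}.$$
Then $\hat Q_{22}=1$, $\det\hat Q=z+\dot z-\dot b^2$, and
$$\hat P^{-1}d\hat P=\frac1z\begin{pmatrix}dz+b\,db&db\\-b\,dz+(z-b^2)\,db&-b\,db\end{pmatrix}.$$
For $c\ne0$, let $(b,z)$ traverse the rectangle with successive vertices $(0,c^2)$, $(c,c^2)$, $(c,2c^2)$, $(0,2c^2)$. Spend two time units on each side, with $b$ or $\log z$ affine in time. Along this loop $\hat Q\succ0$, and
$$\oint\hat P^{-1}d\hat P=\begin{pmatrix}1/4&1/(2c)\\-c(\frac16+\log2)&-1/4\end{pmatrix}.$$

Form one period from the loops with $c=1$ and $c=-e^{-12}$, joined in both directions along $b=0$ with $|\dot z|=z/2$. On the joining segments $\hat Q\succ0$, and their contributions to the line integral cancel. The period is $\tau=112$, and
$$\det\int_0^\tau\hat P^{-1}\hat Q\,dt=\tau^2-\tfrac14-\tfrac12\big(\tfrac16+\log2\big)(e^{12}-1)(1-e^{-12})<0 .$$

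To obtain trace one, define
$$Q_\alpha=\begin{pmatrix}\alpha^2\hat Q_{11}&\alpha\hat Q_{12}\\\alpha\hat Q_{12}&1-\alpha^2\hat Q_{11}\end{pmatrix},$$
and define $P_\alpha$ from $\hat P$ in the same way. Then $\dot P_\alpha=Q_\alpha-P_\alpha$. After conjugation by $\operatorname{diag}(\alpha,1)$, the matrix $B=P_\alpha^{-1}Q_\alpha$ tends uniformly to $\hat P^{-1}\hat Q$ as $\alpha\to0$. Fix $\alpha>0$ so small that $\det\int_0^\tau B<0$ and $Q_\alpha\succeq2\mu_*I$ for some $\mu_*>0$.

By the spectral theorem, $\bar Q(t)=\operatorname{blkdiag}(Q_\alpha(\lambda t),1)$ has the form required in Lemma 1 for every $\mu\le\mu_*$. In the time variable $\lambda t$, the first two coordinates of (3) satisfy
$$\lambda e''+ke'+Be=0.\tag{18}$$

*2) Large parameters are unstable.* Let $e$ be a $\tau$-periodic solution of (18) with mean $\bar e$. Integration gives $\int Be=0$. Since $\int B$ is invertible, $\|e\|_{L^2}\le c_1\|e-\bar e\|_{L^2}$. Orthogonality of $e'$ and $e''$, together with Wirtinger's inequality, gives
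$$\|Be\|_{L^2}^2=\lambda^2\|e''\|_{L^2}^2+k^2\|e'\|_{L^2}^2\ge c_2\max\{\lambda,k\}^2\|e-\bar e\|_{L^2}^2 .$$
The constants $c_1,c_2>0$ and the bound on $B$ are absolute. Hence there is an absolute $K\ge1$ such that $e=0$ whenever $\max\{\lambda,k\}\ge K$. On this connected parameter set, the transition matrix $\Phi$ of (18) over one period satisfies $\det(I-\Phi)\ne0$.

To find the sign, take $k=1$ and $\lambda=\zeta^{-2}$ with $\zeta\to0$. In the coordinates $(e,e'/\zeta)$,
$$I-\Phi=\zeta\begin{pmatrix}0&-\tau I\\ \int B&0\end{pmatrix}+O(\zeta^2).$$
Its determinant is $\zeta^4\tau^2\det\int B+O(\zeta^5)<0$. So $\det(I-\Phi)<0$ on the whole set, and $\Phi$ has a real eigenvalue greater than one. By Lemma 1, $\rho(\delta,\mu)=0$ there.

*3) Bounded parameters are slow.* Let $\lambda,k\le K$ and $\rho(\delta,\mu)>0$, and put $m=\min\{1,\lambda/k\}$. Use the proof of Theorem 1 with $\mu_0=\mu$ and $f(\ell)=\lambda/\ell$. By (6), $\rho(\delta,\mu)\le2Km$.

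Let $\ell_0=2\mu/\varepsilon$, $\ell_1=\varepsilon m/8$ and $\Lambda=\log(\ell_1/\ell_0)$. If $\Lambda>0$, then (7) holds, and (8) and (9) give $\Lambda\min\{\Lambda,1\}<10K$. So $\Lambda\le10K$ in every case. Hence $m\le16e^{10K}\mu/\varepsilon^2$, which proves the claim. ∎

## VII. Conclusions

For double integrators with constant damping and a frame-invariant position gain scheduled on one filtered bearing Gramian, the attainable bounded nondecreasing rate profiles are exactly those integrable against $d\mu/\mu$. Complete decoupling from the excitation level is therefore impossible in this structure. Regularizing the Riccati gain nevertheless improves the guaranteed rate from $O(\mu)$ to an inverse power of $\log(1/\mu)$, with the same measurements and controller states.

It remains open whether the constraint persists for gains driven by several filters, or under a common bound on the desired accelerations. Global convergence of (11) on graphs other than stars is also open.

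## Appendix

**Lemma 3.** Consider a scheduled law and a bearing-PE formation.

(i) If the transition matrix of the linearization is bounded by $ce^{-\rho(t-t_0)}$, with $\rho>0$, then the law has every rate in $(0,\rho)$.

(ii) Suppose the formation is $T$-periodic. Let $\Phi$ be the transition matrix over one period of the linearization, with the filters on their periodic solutions. If the law has rate $\rho$, the spectral radius of $\Phi$ is at most $e^{-\rho T}$. If the spectral radius exceeds one, $x=0$ is unstable.

*Proof.* Write (2) as $\dot x=A(t)x$ and the linearization as $\dot x=A^\star(t)x$. By PE, the filters of the linearization stay in a compact set of positive definite matrices. Suppose $\|x\|\le R$ on $[0,t]$, with $R$ small. The measured projections, and hence the filter states, then differ from those of the linearization by $O(R)$. Thus $\|A-A^\star\|=O(R)$ on $[0,t]$, uniformly in $t$. Gronwall's inequality and continuation prove (i).

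For (ii), take $z>0$ below the spectral radius and different from the moduli of the eigenvalues. Split $x=x_++x_-$ along the spectral subspaces outside and inside the circle of radius $z$. Choose norms on these subspaces and $\gamma>0$ such that
$$|\Phi x_+|\ge(z+\gamma)|x_+|,\qquad|\Phi x_-|\le(z-\gamma)|x_-|,$$
and put $|x|=\max\{|x_+|,|x_-|\}$.

The filters forget $P_0$ exponentially. So there are $R$ and $n_0$ such that every solution with $\sup\|x\|\le R$ satisfies
$$x((n+1)T)=(\Phi+E_n)\,x(nT),\qquad|E_n|\le\gamma,\quad n\ge n_0 .$$
Such a step preserves the cone $|x_+|\ge|x_-|$ and, within it, multiplies $|x|$ by at least $z$.

The map $x(0)\mapsto x(n_0T)$ has an invertible derivative at zero, namely the transition matrix of $A^\star$. Hence arbitrarily small initial errors reach the interior of the cone. Each such solution either leaves the ball of radius $R$ or satisfies $|x(nT)|\ge c'z^n$ for some $c'>0$ and all $n\ge n_0$. Taking $z$ arbitrarily close to the spectral radius proves both claims. ∎

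## References

[1] T. Bouazza, Z. Tang, S. Berkane, and T. Hamel, "Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation (extended version)," arXiv:2609.19106, 2026.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, "Formation control of a leader-follower structure in three dimensional space using bearing measurements," *Automatica*, vol. 128, 2021.

[4] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[5] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," arXiv:0810.2122, 2008.

[6] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

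[7] S. Gunnarsson, "Combining tracking and regularization in recursive least squares identification," in *Proc. IEEE Conf. Decision and Control*, 1996.

[8] J. E. Gaudio, T. E. Gibson, A. M. Annaswamy, and M. A. Bolender, "Provably correct learning algorithms in the presence of time-varying features using a variational perspective," arXiv:1903.04666, 2019.

[9] F. M. Pait and P. A. Atkinson, "A tuner that accelerates parameters," arXiv:math/9903022, 1999.

[10] Z. Tang and A. Loría, "Localization and tracking control of autonomous vehicles in time-varying bearing formation," *IEEE Control Systems Letters*, vol. 7, 2023.
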